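\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\Proj}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{An accelerated primal dual projection algorithm\\ with inexact inner solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual projection (PDP) method of Schiela, St\"ocklein and Weiser minimizes a quadratic functional on a subspace. Each step consists of a dual projection, a surrogate problem, and a primal projection. If all three are exact, the method converges with rate $(\kappa-1)/(\kappa+1)$. We allow all three to be carried out by arbitrary, possibly nonlinear, inner solvers with fixed relative tolerances. A momentum term and a common rule for the inner initial guesses yield the rate $(\rho+t)/(1+\rho t)$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $t$ is of the order of the tolerances. Among linear span methods this rate is optimal: exactly and for every tolerance below one if only the surrogate problem is inexact, and to first order in the tolerances in general. For optimal control with Tychonov parameter $\nu$ and surrogate error $\varepsilon\ge\sqrt\nu$, the bound on the number of steps per digit drops from $O(\varepsilon^4/\nu^2)$ to the optimal order $\varepsilon/\sqrt\nu$.
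\end{abstract}

\section{Introduction}

SQP and active set methods for optimization with PDEs lead to subproblems of the form
\begin{equation}\label{eq:problem}
 \min q(x)\quad\text{s.t. } x\in V\subset X,
\end{equation}
with a quadratic functional $q$ and a closed subspace $V$ of a real Hilbert space $X$. An affine constraint takes this form after translation by a feasible point. Among the solvers for such problems (cf.\ \cite{BGL}), the projected cg method \cite{GHN} retains the minimization structure, but it needs an accurate projection onto $V$ in each step.

Schiela, St\"ocklein and Weiser \cite{SSW} proposed to minimize over a cheaper surrogate subspace and to correct the result by a primal and a dual projection. Their main result \cite[Theorem 4.3]{SSW} is that this PDP iteration converges with rate
\[
 \Theta=\frac{\kappa-1}{\kappa+1},
\]
where $\kappa$ is the condition number of \eqref{eq:problem} relative to the surrogate problem. The theorem assumes that both projections and the surrogate solve are exact. In their implementation, all three are computed iteratively to a fixed relative tolerance. They point out that cg acceleration is possible, but keep the gradient method because it admits inexact solves.

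The conflict between acceleration and inexactness has a long history. Inexact Chebyshev and cg iterations are analysed in \cite{GO,GY,Notay}. An iteration count of order $\sqrt\kappa$ is guaranteed if the inner tolerance decreases like a power of $\kappa$ (see, e.g., \cite[Appendix A]{CKPPR}), which costs a factor $\log\kappa$ in inner work. Variable preconditioning can slow cg down to steepest descent \cite{KL}. For gradients with relative error $\Lambda$, acceleration is known to persist if $\Lambda=O(\kappa^{-1/4})$ \cite{VTG}. For fixed $\Lambda$, Vasin and Gasnikov \cite{VG} have shown that span methods which see only such gradients need at least of the order $\kappa^{\pi/(2\pi-2\arcsin\Lambda)}$ steps.

Concerning inexact projections, Guo and Zou \cite{GZ} prove non-accelerated linear convergence to a perturbed solution. The primal-dual methods of \cite{SCKR} and of Chen and Wei \cite{CW} reach the order $\sqrt\kappa$ for objectives that are strongly convex on the whole space. These works cover non-quadratic objectives, but their inner solvers are linear and symmetric. Inner iterations with residual based termination are explicitly excluded in \cite{CW}.

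In this paper we show that PDP can be accelerated with all three steps inexact, under the hypotheses of \cite[Theorem 4.3]{SSW}. The inner solvers may be nonlinear and may change from call to call, and $q$ need only be convex on $V$. The main idea is to start each inner solver from $r^2$ times the correction it produced \emph{two} steps earlier, where
\begin{equation}\label{eq:rate}
 r=r(t):=\frac{\rho+t}{1+\rho t},\quad \rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
 \qquad\text{i.e.,}\qquad \frac{1+r}{1-r}=\sqrt\kappa\;\frac{1+t}{1-t},
\end{equation}
is the rate to be achieved. Theorem~\ref{thm:main} gives an explicit condition on $t$ under which this rate holds, and Theorem~\ref{thm:lower} gives a lower bound for all span methods. Together they identify the best possible parameter as
\[
 t_{\rm opt}=\Lambda_S+\sigma(\Lambda_P+\Lambda_D)+O(\Lambda^2),
\]
uniformly as $\kappa\to\infty$. Here $\Lambda_S,\Lambda_P,\Lambda_D\le\Lambda$ are the tolerances of the surrogate solve and of the primal and dual projection, and $\sigma$ measures the distance between the two subspaces. For exact projections, $t_{\rm opt}=\Lambda_S$ holds for every $\Lambda_S<1$. In optimal control, a modified surrogate functional ensures $\sigma\le2$ for all Tychonov parameters and also lowers the bound on $\kappa$.

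Several ingredients are classical. The momentum term goes back to Polyak \cite{Polyak}. Warm starts are used to bound the inner work of accelerated methods in \cite{LMH}, and known errors are fed back into later steps in quantized gradient methods \cite{LKH}. The convergence proof is a small gain argument in the frequency domain, in the spirit of \cite{LRP,Gannot}. The lower bounds use the support propagation technique of Nemirovski and Nesterov \cite{Nesterov}. Raising the regularization in a surrogate problem is familiar from distributed optimization \cite{SSZ}.

\section{Inexact solvers in optimal control of linear PDEs}\label{sec:oc}

Our model of inexactness is motivated by the main application of \cite{SSW},
\begin{equation}\label{eq:oc}
 \min_{(y,u)\in Y\times U}\ \frac12\|y-y_d\|_G^2+\frac\nu2\|u-u_d\|_U^2
 \quad\text{s.t. } Ay-Bu=0 .
\end{equation}
Here $Y$ and $U$ are Hilbert spaces, $\|\cdot\|_G$ is a continuous Hilbert semi-norm on $Y$, $\nu>0$, $A$ is an isomorphism, and $B$ is bounded. Let $\tilde A$ be an approximation of $A$ that is cheap to invert, and set $S=A^{-1}B$ and $\tilde S=\tilde A^{-1}B$. The feasible space, the surrogate space and the projection are
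\[
 V=\{(Su,u):u\in U\},\qquad \tilde V=\{(\tilde Su,u):u\in U\},\qquad \Proj(y,u)=(Su,u).
\]

To apply $\Proj$, one solves $A\delta y=-(Ay-Bu)$ and adds $\delta y$ to the state. To apply $\Proj^*$ to a functional $l=(l_y,l_u)$, one solves $A^*\delta p=-l_y$ and adds $(A^*\delta p,-B^*\delta p)$ to $l$. The minimization over $\tilde V$ is done by a projected cg method.

If these three systems are solved by truncated Krylov methods, the results depend nonlinearly on the data, and the two projections are no longer adjoint to each other. Three properties survive. The primal correction lies in $\ker\Proj=Y\times\{0\}$, the dual correction vanishes on $V$, and each solver can be started from any initial guess, because residuals can be evaluated. Apart from the tolerances, we will use nothing else about the solvers.

\section{A Primal-Dual Projection Algorithm with Inexact Steps}

We return to \eqref{eq:problem} and denote by $b=q''$ the bounded symmetric bilinear form of $q$. Let $\Proj:X\to X$ be a bounded projection with range $V$ and kernel $W$. The annihilator of $V$ is $V^\circ=\ker\Proj^*$. The surrogate problem is given by a closed subspace $\tilde V\subset X$ and a bounded, symmetric, elliptic bilinear form $\tilde b$ on $\tilde V$. Its solution operator $\K:\tilde V^*\to\tilde V$ is defined by
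\[
 \tilde b(\K l,\tilde v)=l(\tilde v)\quad\forall\tilde v\in\tilde V,
\]
and acts on $X^*$ by restriction. Throughout we impose the hypotheses of \cite[Theorem 4.3]{SSW}.

\begin{assumption}\label{as:main}
We have $V\subset W+\tilde V$, and there are $\Gamma\ge\gamma>0$ such that
\[
 \gamma\min_{\tilde v\in(v+W)\cap\tilde V}\tilde b(\tilde v,\tilde v)\le b(v,v)\le
 \Gamma\min_{\tilde v\in(v+W)\cap\tilde V}\tilde b(\tilde v,\tilde v)\qquad\forall v\in V .
\]
\end{assumption}

We set $\kappa=\Gamma/\gamma$. The form $b$ is elliptic on $V$, so \eqref{eq:problem} has a unique solution $x_*$. The spaces $V$ and $\tilde V$ carry the norms $\|\cdot\|_b$ and $\|\cdot\|_{\tilde b}$.

\subsubsection*{Inner Solvers}

Let $|\cdot|$ be the equivalent Hilbert norm on $W$ in which projection errors are measured, and let $|l|_*=\sup\{l(w):w\in W,\ |w|\le1\}$ for $l\in X^*$. We assume that procedures $\hat\Proj$, $\hat\Proj_*$, $\hat\K$ are available which satisfy, in each call,
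\begin{align}
 \hat\Proj(x)&\in x+W, & |(I-\Proj)\hat\Proj(x)|&\le\Lambda_P\,|(I-\Proj)x|,\label{eq:tolP}\\
 \hat\Proj_*(l)&\in l+V^\circ, & |\hat\Proj_*(l)|_*&\le\Lambda_D\,|l|_*,\label{eq:tolD}\\
 \hat\K(l)&\in\tilde V, & \|\hat\K(l)-\K l\|_{\tilde b}&\le\Lambda_S\,\|\K l\|_{\tilde b},\label{eq:tolS}
\end{align}
with tolerances in $[0,1)$. For zero tolerances these are $\Proj$, $\Proj^*$ and $\K$.

Multiplying $|\cdot|$ by a constant does not affect the tolerances. We may thus normalize it such that
\begin{equation}\label{eq:normal}
 |b(v,w)|\le\|v\|_b\,|w|,\qquad |b(w,w')|\le|w|\,|w'|\qquad\forall v\in V,\ w,w'\in W .
\end{equation}
Since $\Proj$ is bounded, there is a constant $\chi$ with
\begin{equation}\label{eq:chi}
 |(I-\Proj)\tilde v|\le\chi\|\tilde v\|_{\tilde b}\qquad\forall\tilde v\in\tilde V .
\end{equation}
It measures the infeasibility of the surrogate space. For $\kappa>1$ we also use its scale invariant form
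\[
 \sigma:=\frac{2\chi}{\sqrt\Gamma-\sqrt\gamma}.
\]

\subsubsection*{Momentum and Initial Guesses}

The method has one free parameter $t\in(0,1)$. It determines $r=r(t)$ by \eqref{eq:rate} and the step length
\[
 \omega=\frac{4}{(\sqrt\Gamma+\sqrt\gamma)^2(1+\rho t)^2}.
\]
Like PDP, Algorithm~\ref{alg} computes in each step a multiplier update $\delta\lambda_k\in V^\circ$, a surrogate step $d_k\in\tilde V$, and a feasibility correction $\delta w_k\in W$. Their initial guesses are $r^2\delta\lambda_{k-2}$, $r^2d_{k-2}$ and $r^2\delta w_{k-2}$, instead of zero.

\begin{algorithm}[ht]
\caption{Accelerated PDP with inexact inner solvers.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $x_0=0$; all quantities with negative index are zero.
\For{$k=0,1,2,\dots$}
 \State $g_k\gets q'(x_k)$
 \State $m_k\gets r^2m_{k-1}+g_k-2rt\,g_{k-1}+r^2t^2g_{k-2}$ \hfill (momentum)
 \State $\lambda_k\gets\hat\Proj_*(m_k+\lambda_{k-1}+r^2\delta\lambda_{k-2})-m_k$ \hfill (dual projection)
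 \State $d_k\gets r^2d_{k-2}-\hat\K\big(m_k+\lambda_k+r^2\tilde b(d_{k-2},\cdot)\big)$ \hfill (surrogate problem)
 \State $x_{k+1}\gets\hat\Proj(x_k+\omega d_k+r^2\delta w_{k-2})$ \hfill (primal projection)
 \State $\delta\lambda_k\gets\lambda_k-\lambda_{k-1}$, \quad $\delta w_k\gets x_{k+1}-x_k-\omega d_k$
\EndFor
\end{algorithmic}
\end{algorithm}

By induction, $\lambda_k\in V^\circ$ and $\delta w_k\in W$, and therefore $\Proj x_{k+1}=\Proj x_k+\omega\Proj d_k$. For exact solvers and $t=0$ the iteration is the heavy ball method.

\section{Convergence analysis}

We regard the errors of the three inner solvers as inputs to a linear recursion and estimate how they return to the solvers. Replacing $\tilde b$, $\hat\K$, $d_k$ by $\tilde b/\omega$, $\omega\hat\K$, $\omega d_k$ leaves the iterates unchanged and turns $\gamma,\Gamma,\chi$ into $\omega\gamma,\omega\Gamma,\sqrt\omega\chi$. Up to the end of the proof of Theorem~\ref{thm:main} we may thus assume $\omega=1$. By \eqref{eq:rate} this means
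\begin{equation}\label{eq:spm}
 \sqrt\gamma=\frac{1-\rho}{1+\rho t}=\frac{1-r}{1-t}=:s_-,\qquad
 \sqrt\Gamma=\frac{1+\rho}{1+\rho t}=\frac{1+r}{1+t}=:s_+ .
\end{equation}
Let $R:\tilde V\to V$ be the restriction of $\Proj$, with Hilbert space adjoint $R^*$ and polar decomposition $R=J\Sigma$, $\Sigma=(R^*R)^{1/2}$. Define $\Pi:X\to V$ by $b(\Pi x,v)=b(x,v)$ for all $v\in V$.

\begin{lemma}\label{lem:op}
The spectrum of $\Sigma$ lies in $\{0\}\cup[s_-,s_+]$, and $J^*$ maps $V$ isometrically onto $(\ker\Sigma)^\perp$. For $x\in X$, $w\in W$ and $\mu\in V^\circ$ we have
\begin{gather*}
 \K\Proj^*b(x,\cdot)=R^*\Pi x,\qquad \K\Proj^*q'(0)=-R^*x_*,\\
 \|\Pi w\|_b\le|w|,\qquad \|\K\mu\|_{\tilde b}\le\chi|\mu|_* .
\end{gather*}
\end{lemma}
\begin{proof}
Since $V\subset W+\tilde V$, the operator $R$ is surjective. The minimum in Assumption~\ref{as:main} is attained at the preimage of $v$ that is orthogonal to $\ker R$. Hence $\gamma\le R^*R\le\Gamma$ on $(\ker R)^\perp$, which gives the first two claims. The identities follow by testing with $\tilde v\in\tilde V$, using $q'(0)=-b(x_*,\cdot)$ on $V$. The inequalities follow from \eqref{eq:normal}, \eqref{eq:chi} and $\mu(\tilde v)=\mu((I-\Proj)\tilde v)$.
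\end{proof}

We identify a sequence $(a_k)_{k\ge0}$ with the formal power series $a=\sum_ka_k\zeta^k$, and a single vector with a series that has only a constant term. The algorithm involves the polynomials
\begin{gather*}
 E=1-r^2\zeta,\qquad T=1-rt\zeta,\qquad L=1-r^2\zeta^2,\qquad N=(1-\zeta)L,\\
 p(\zeta,s)=(1-\zeta)E+\zeta T^2s^2 .
\end{gather*}
Here $p$ is the characteristic polynomial of the outer iteration, and $L$ comes from the initial guesses. On the circle $|\zeta|=1/r$, $L$ vanishes at the only two points where $p$ can vanish. This leads to the following bounds, which do not deteriorate as $\kappa\to\infty$. We abbreviate $\tau=1+t$.

\begin{lemma}\label{lem:mult}
For $s\in\{0\}\cup[s_-,s_+]$, the rational functions
\[
 \varphi_1=\frac{L(1-\zeta)E}{p},\qquad \varphi_2=\frac{LEs}{p},\qquad \varphi_3=\frac{L\zeta T^2s^2}{p}
\]
have no poles in the disc $|\zeta|\le1/r$, and there they satisfy
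\[
 |\varphi_1-1|\le\frac1t,\qquad |\varphi_1|\le\frac\tau t,\qquad |\varphi_2|\le\frac rt,\qquad |\varphi_3|\le\frac\tau t .
\]
In the same disc, $|T|\le\tau$, $|L|\le2$, $|(1-\zeta)/E|\le1/r$ and $|1-N|\le\sqrt5/r$.
\end{lemma}
\begin{proof}
Put $\xi=r\zeta$. For $|\xi|=1$ we have
\[
 (1-\zeta)E=-\zeta|E|^2,\qquad 1-N=\xi^2(r+\bar\xi-\xi)/r ,
\]
so the last four bounds follow from the maximum principle. For $s=0$ we have $\varphi_1=1-\xi^2$ and $\varphi_2=\varphi_3=0$. Now let $s\in[s_-,s_+]$.

First we show that $p\ne0$ for $|\xi|<1$. We have $p(0,s)=1$ and
\[
 p=\zeta T^2\big(s^2-h(\xi)\big),\qquad h(\xi)=\frac{(1-r\xi)(1-r/\xi)}{(1-t\xi)^2}.
\]
On the upper unit half circle, $h=|E|^2/T^2$ has nonnegative imaginary part. On the real axis $h$ is real, and $h+r/\xi$ is analytic at $0$. By the minimum principle, $\im h>0$ in the open upper half disc. Hence in the open disc $h$ is real only for real $\xi$, and it is strictly increasing on $(-1,0)$ and on $(0,1)$. On these intervals $h>h(-1)=s_+^2$ and $h<h(1)=s_-^2$, respectively. Thus $h\ne s^2$.

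Next let $|\xi|=1$, $a=|E|$ and $D=a^2-s^2T^2$, so that $p=-\zeta D$. We have $2|\im T|=t|L|$ and $\re\big(\bar T^2(1-t^2\xi^2)\big)=(1-t^2)|T|^2$. Expanding the squares therefore gives
\begin{align}
 |D|^2&=(a^2-s^2|T|^2)^2+t^2a^2s^2|L|^2,\label{eq:id1}\\
 |D|^2&=(1-t^2)(a^2-s^2|T|^2)^2+t^2|\xi^2a^2-s^2T^2|^2.\label{eq:id2}
\end{align}
For $\xi\ne\pm1$, \eqref{eq:id1} shows $D\ne0$ and $|\varphi_2|=r|L|as/|D|\le r/t$. Since $\varphi_1-1=-(\xi^2a^2-s^2T^2)/D$, \eqref{eq:id2} shows $|\varphi_1-1|\le1/t$. This implies the bound for $\varphi_1$, and also the one for $\varphi_3=L-\varphi_1=-\xi^2-(\varphi_1-1)$. Being bounded on the rest of the circle, these rational functions have no poles at $\xi=\pm1$. The maximum principle completes the proof.
\end{proof}

The inner errors and the error of the projected iterate are
\begin{gather*}
 w_k=(I-\Proj)x_k,\qquad \mu_k=(I-\Proj)^*(m_k+\lambda_k),\qquad e_k=d_k+\K(m_k+\lambda_k),\\
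 v_k=\Proj x_k-x_* .
\end{gather*}
From now on, $p$ and $\varphi_i$ are evaluated at $s=\Sigma$. This is meaningful, since their Taylor coefficients in $\zeta$ are polynomials in $s$.

\begin{proposition}\label{pro:eq}
With $n=e-\K\mu$ and $f=E^{-1}J^*\big(x_*-(1-\zeta)\Pi w\big)$, the following identities of formal power series hold:
\begin{align}
 Nm&=LT^2E^{-1}\big(q'(0)+b(\zeta Rd+(1-\zeta)w,\cdot)\big),\label{eq:Nm}\\
 Ld&=T^2\varphi_2f+\varphi_1n,\label{eq:Ld}\\
 \zeta LE^{-1}\Sigma d&=\varphi_3f+\zeta(1-\zeta)E^{-1}\varphi_2n,\label{eq:Sd}\\
 LJ^*v&=-\varphi_2\Sigma^{-1}J^*x_*-\varphi_3J^*\Pi w+\zeta\varphi_2n .\label{eq:Lv}
\end{align}
Here $\Sigma^{-1}$ is the inverse on $(\ker\Sigma)^\perp$.
\end{proposition}
\begin{proof}
Line 4 of the algorithm reads $Em=T^2g$. Since $(1-\zeta)\Proj x=\zeta Rd$, we obtain
\[
 (1-\zeta)Em=T^2\big(q'(0)+b(\zeta Rd+(1-\zeta)w,\cdot)\big),
\]
which gives \eqref{eq:Nm}. From $\Proj^*\lambda_k=0$ we get $m+\lambda=\Proj^*m+\mu$, and thus $d+\K\Proj^*m=n$. We multiply this by $(1-\zeta)E$ and use Lemma~\ref{lem:op} with $R^*=\Sigma J^*$:
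\begin{equation}\label{eq:pd}
 p\,d=T^2E\Sigma f+(1-\zeta)En .
\end{equation}
This implies \eqref{eq:Ld} and \eqref{eq:Sd}. Finally, $(1-\zeta)J^*v=-J^*x_*+\zeta\Sigma d$. Multiplying by $p$, inserting \eqref{eq:pd}, and cancelling $1-\zeta$ yields
\[
 pJ^*v=-EJ^*x_*-\zeta T^2\Sigma^2J^*\Pi w+\zeta E\Sigma n,
\]
and \eqref{eq:Lv} follows.
\end{proof}

We can now prove the main result, which we state for the original scaling of $\tilde b$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} and \eqref{eq:tolP}--\eqref{eq:chi} hold. Let $t\in(0,1)$ be such that $r=r(t)>\sqrt5\max\{\Lambda_P,\Lambda_D\}$ and
\begin{equation}\label{eq:delta}
 \delta:=\frac{t-\Lambda_S}{1+\Lambda_S}-(1+t)^2\big(\eta_P+\eta_D+2(1+t)\eta_P\eta_D\big)>0,
\end{equation}
where $\eta_i:=\sqrt\omega\,\chi\Lambda_i/(r-\sqrt5\Lambda_i)$ for $i\in\{P,D\}$. Then the iterates of Algorithm~\ref{alg} satisfy, for all $k\ge0$,
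\[
 \|\Proj x_k-x_*\|_b+|x_k-\Proj x_k|\le\frac{5\sqrt{k+1}}{\delta(1-r)}\;r^{k+1}\,\big(\|x_*\|_b+|q'(0)|_*\big).
\]
If $\Lambda_P=\Lambda_D=0$, every $t\in(\Lambda_S,1)$ is admissible.
\end{theorem}
\begin{proof}
Let $\omega=1$ and fix $k$. For a sequence $a$ we write
\[
 \|a\|^2=\sum_{j=0}^kr^{-2j}\|a_j\|^2,
\]
where $\|a_j\|$ stands for $\|\cdot\|_b$, $\|\cdot\|_{\tilde b}$, $|\cdot|$ or $|\cdot|_*$, according to the space. By Parseval's identity, applied to the truncated sequence, multiplication by a function that is analytic on $|\zeta|\le1/r$ increases $\|a\|$ at most by the maximum of its modulus. By the spectral theorem the same holds for functions of $(\zeta,\Sigma)$, with the maximum also taken over the spectrum of $\Sigma$. So all bounds of Lemma~\ref{lem:mult} apply to $\|\cdot\|$.

Define the finite numbers
\[
 \cF=\tau\|w\|+\chi\|\mu\|+\frac{\tau r\|x_*\|_b}{\sqrt{1-r^2}},\qquad \cG=\frac{\cF+\|e\|}{t}.
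\]
Since $E^{-1}=\sum_jr^{2j}\zeta^j$, we have $\|f\|\le\|x_*\|_b/\sqrt{1-r^2}+\|w\|/r$. Also $\|n\|\le\|e\|+\chi\|\mu\|$ by Lemma~\ref{lem:op}. Hence
\begin{equation}\label{eq:FG}
 \tau r\|f\|+\chi\|\mu\|\le\cF,\qquad \tau r\|f\|+\|n\|\le t\cG,\qquad \tau\|w\|+\|n\|\le t\cG .
\end{equation}
Now \eqref{eq:Ld} and \eqref{eq:Sd} give
\begin{equation}\label{eq:dbounds}
 \|Ld\|\le\tau\cG,\qquad \|\zeta LE^{-1}\Sigma d\|\le\cG/r .
\end{equation}

\emph{Surrogate problem.} The exact result of the call in line 6 would be $\K(m_j+\lambda_j)+r^2d_{j-2}=(e-Ld)_j$, and the actual result is $-(Ld)_j$. By \eqref{eq:tolS}, $\|e\|\le\Lambda_S\|Ld-e\|$. By \eqref{eq:Ld},
\[
 Ld-e=T^2\varphi_2f+(\varphi_1-1)e-\varphi_1\K\mu ,
\]
so $t\|e\|\le\Lambda_S(\|e\|+\tau\cF)$. Thus $(t-\Lambda_S)(\cF+\|e\|)\le t(1+\Lambda_S)\cF$, that is,
\begin{equation}\label{eq:loopS}
 \frac{t-\Lambda_S}{1+\Lambda_S}\,\cG\le\cF .
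\end{equation}

\emph{Primal projection.} In step $j$, the image under $I-\Proj$ of the argument in line 7 is
\[
 w_j+r^2(w_{j-1}-w_{j-2})+(I-\Proj)(Ld)_j=\big((1-N)w+\zeta(I-\Proj)Ld\big)_{j+1}.
\]
With $w_0=0$, \eqref{eq:tolP} and \eqref{eq:chi} imply $r\|w\|\le\Lambda_P(\sqrt5\|w\|+\chi\|Ld\|)$. Therefore
\begin{equation}\label{eq:loopP}
 \|w\|\le\tau\eta_P\cG .
\end{equation}

\emph{Dual projection.} The arguments in line 5 form the sequence
\[
 m+(1-N)\lambda=Nm+(1-N)(m+\lambda).
\]
The results form the sequence $m+\lambda$, which agrees with $\mu$ on $W$. By \eqref{eq:tolD}, $\|\mu\|\le\Lambda_D(\|Nm\|+\sqrt5\|\mu\|/r)$, and so $\chi\|\mu\|\le\eta_Dr\|Nm\|$. By \eqref{eq:normal}, $|b(R\tilde v,\cdot)|_*\le\|\Sigma\tilde v\|_{\tilde b}$ for $\tilde v\in\tilde V$, and $|b(w',\cdot)|_*\le|w'|$ for $w'\in W$. Thus \eqref{eq:Nm} and \eqref{eq:dbounds} yield
\begin{equation}\label{eq:loopD}
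 \chi\|\mu\|\le\tau^2\eta_D\Big(\cG+2\|w\|+\frac{2r|q'(0)|_*}{\sqrt{1-r^2}}\Big).
\end{equation}

\emph{Conclusion.} Put $C_0=\|x_*\|_b+|q'(0)|_*$. We insert \eqref{eq:loopP} and \eqref{eq:loopD} into the definition of $\cF$. Since $\tau\le2$, and $\tau^2\eta_D<1$ by \eqref{eq:delta}, we get
\[
 \cF\le\tau^2(\eta_P+\eta_D+2\tau\eta_P\eta_D)\,\cG+\frac{2rC_0}{\sqrt{1-r^2}} .
\]
Together with \eqref{eq:loopS} this gives $\cG\le2rC_0/(\delta(1-r))$. From \eqref{eq:Lv}, \eqref{eq:FG}, $s_-\ge1-r$ and $\delta\le t$ we conclude
\[
 \|Lv\|\le\frac{r\|x_*\|_b}{t(1-r)}+\cG\le\frac{3rC_0}{\delta(1-r)} .
\]
Since $v_k=\sum_{0\le2j\le k}r^{2j}(Lv)_{k-2j}$, the Cauchy--Schwarz inequality gives $\|v_k\|_b\le\sqrt{k+1}\,r^k\|Lv\|$. Finally, $|w_k|\le r^k\|w\|\le r^k\cG$. Adding the two estimates proves the claim.
\end{proof}

\begin{remark}
The rate of \cite{SSW} is $\Theta=2\rho/(1+\rho^2)=r(\rho)$. Thus every admissible $t<\rho$ gives a better rate with inexact solvers than \cite[Theorem 4.3]{SSW} gives with exact ones. In return, Algorithm~\ref{alg} needs the bounds $\gamma$ and $\Gamma$, and its error need not decrease monotonically. There is no conflict with the lower bound of \cite{VG}, because residuals of the inner problems are not available in that model.
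\end{remark}

A simple admissible choice of $t$ is the following.

\begin{corollary}\label{cor:explicit}
Let $\kappa>1$ and $\bar\sigma=\max\{\sigma,2\}$. If all three tolerances are at most $\Lambda$, where $0<\bar\sigma\Lambda\le1/50$, then Theorem~\ref{thm:main} applies with $t=3\bar\sigma\Lambda$ and $\delta\ge\bar\sigma\Lambda/6$.
\end{corollary}
\begin{proof}
From $\sqrt\omega\chi=\sigma\rho/(1+\rho t)$ we obtain
\begin{equation}\label{eq:eta}
 \eta_i=\frac{\sigma\rho\Lambda_i}{\rho+t-\sqrt5\Lambda_i(1+\rho t)} .
\end{equation}
As $6\Lambda\le t\le0.06$, the denominator is at least $\rho$. Hence $r>\sqrt5\Lambda_i$ and $\eta_i\le\theta:=\bar\sigma\Lambda$. With $\Lambda_S\le\theta/2\le0.01$ we get
\[
 \delta\ge\Big(\frac{2.5}{1.01}-1.06^2\,(2+2\cdot1.06\cdot0.02)\Big)\theta\ge\frac\theta6 .\qedhere
\]
\end{proof}

\subsubsection*{Optimality of the rate}

A \emph{span method} starts from $x_0=0$ and $q'(0)$. In each step it calls $\hat\Proj_*$, $\hat\K$ and $\hat\Proj$ once, in this order. At no cost it may evaluate $b(x,\cdot)$ for known vectors $x$ and form linear combinations of known vectors or of known functionals. The argument of $\hat\K$ may also involve $\tilde b(d,\cdot)$ for earlier results $d$ of $\hat\K$. The coefficients may depend on the problem in any way, and $x_k$ is any vector known after $k$ steps. This class contains Algorithm~\ref{alg}, the original PDP method, and its flexible cg variants with unlimited memory.

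\begin{theorem}\label{thm:lower}
Let $\gamma,\Gamma,\chi$ and the three tolerances be given, and put $\Lambda_+=\Lambda_P+\Lambda_D$. For $t_0\in[0,1)$ let
\[
 t=\frac{t_0+\Lambda_S}{1+t_0\Lambda_S},\qquad r=r(t),\qquad c=\frac{\sqrt\Gamma\,(1+\Lambda_S)}{(1+r)(1-t_0)} .
\]
Assume that $t_0=0$, or that
\begin{equation}\label{eq:lowcond}
 \frac{t_0}{(1-t_0)^2}+\frac{\Lambda_S}{(1-\Lambda_S)^2}\le\frac r{(1+r)^2},\qquad
 c\,r\,t_0\le\frac{\chi(1-\Lambda_S)\Lambda_+}{\sqrt{1+\Lambda_+^2}} .
\end{equation}
Then there are a problem with $x_*\ne0$ and linear inner solvers, satisfying Assumption~\ref{as:main} and \eqref{eq:tolP}--\eqref{eq:chi}, such that every span method has
\[
 \|\Proj x_k-x_*\|_b\ge r^{k+1}\|x_*\|_b\qquad\forall k\ge0 .
\]
\end{theorem}
\begin{proof}
Let $\Hi$ be the real Hilbert space of $L_2$-functions on the circle $|z|=1$ with real Fourier coefficients. Let $\Hi_j$ be the subspace in which all coefficients of index greater than $j$ vanish. Bounded functions act on $\Hi$ by multiplication, and the adjoint is given by complex conjugation.

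Set $\alpha=crt_0/\Lambda_+$, with $\alpha=0$ if $t_0=0$, and
\begin{gather*}
 F=c(1-rz)(1+t_0z),\qquad H=-z^2\bar F=-c(z-r)(z+t_0),\\
 Z=\alpha(\Lambda_PH+\Lambda_D\bar H),\qquad B_0=|F|^2-Z-\bar Z .
\end{gather*}
The coefficient of $z^2$ in $B_0$ is $-c^2rt_0+\alpha\Lambda_+c=0$. Therefore
\begin{equation}\label{eq:deg}
 B_0\Hi_j\subset\Hi_{j+1},\qquad H\Hi_j\subset\Hi_{j+2},\qquad \bar H\Hi_j\subset\Hi_j .
\end{equation}

\emph{The problem.} On $X=\Hi^3$, with elements $x=(u,w_1,w_2)$, define
\begin{gather*}
 \Proj x=(u,\alpha u,Zu),\qquad b(x,x)=\langle B_0u,u\rangle+2\langle u,w_2\rangle,\\
 q(x)=\tfrac12b(x,x)-\langle c(1+t_0\bar z),u\rangle .
\end{gather*}
On $\tilde V=\Hi\times\{0\}\times\{0\}$ let $\tilde b(x,x)=\|(1-\Lambda_Sz)u\|^2$. On $W=\{u=0\}$ let $|x|^2=\|w_1\|^2+\|w_2/F\|^2$.

On $V$ we have $b(x,x)=\|Fu\|^2$, and \eqref{eq:normal} follows from the Cauchy--Schwarz inequality. Since $|Z|\le\alpha\Lambda_+|F|$, we have $|(I-\Proj)(u,0,0)|\le\alpha\sqrt{1+\Lambda_+^2}\,\|u\|$. So the second condition in \eqref{eq:lowcond} gives \eqref{eq:chi}.

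Clearly $W+\tilde V=X$. For Assumption~\ref{as:main} it remains to show that $|F|^2/|1-\Lambda_Sz|^2$ takes values in $[\gamma,\Gamma]$. This quotient equals $\Gamma$ at $z=-1$ by the choice of $c$, and $\gamma$ at $z=1$ by \eqref{eq:rate}. It is monotone in $\re z$. Indeed, for $t_0=0$ it is a quotient of two affine functions of $\re z$. Otherwise its logarithmic derivative with respect to $\re z$ is
\[
 -\frac{2r}{|1-rz|^2}+\frac{2t_0}{|1+t_0z|^2}+\frac{2\Lambda_S}{|1-\Lambda_Sz|^2},
\]
which is nonpositive by the first condition in \eqref{eq:lowcond}.

\emph{The solvers.} We write functionals as $l=(l_0,l_1,l_2)\in\Hi^3$, so that $|l|_*^2=\|l_1\|^2+\|Fl_2\|^2$. Define
\begin{align*}
 \hat\Proj(x)&=\big(u,\ \alpha u,\ \alpha\Lambda_D\bar Hu+\Lambda_PHw_1\big),\\
 \hat\Proj_*(l)&=\big(l_0+\alpha l_1+\alpha\Lambda_P\bar Hl_2,\ \Lambda_DHl_2,\ 0\big),\\
 \hat\K(l)&=\big(l_0/(1-\Lambda_S\bar z),\ 0,\ 0\big).
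\end{align*}
Then $(I-\Proj)\hat\Proj(x)=(0,0,\Lambda_PH(w_1-\alpha u))$, which gives \eqref{eq:tolP} since $|H|=|F|$. Both $l$ and $\hat\Proj_*(l)$ take the value $\langle l_0+\alpha l_1+\bar Zl_2,u\rangle$ at $\Proj x$, and $|\hat\Proj_*(l)|_*=\Lambda_D\|Fl_2\|$. This gives \eqref{eq:tolD}. Finally, $\hat\K(l)=(1-\Lambda_Sz)\K l$ gives \eqref{eq:tolS}.

\emph{Propagation.} We claim that after $k$ steps all known vectors lie in $\Hi_{k-1}\times\Hi_{k-1}\times\Hi_k$, and all known functionals lie in $\Hi_k\times\Hi_k\times\Hi_{k-1}$. This is true of the initial data. It is preserved by the free operations, because $b(x,\cdot)=(B_0u+w_2,0,u)$. By \eqref{eq:deg}, the next call of $\hat\Proj_*$ returns an element of $\Hi_k\times\Hi_{k+1}\times\{0\}$. The functionals $\tilde b(d,\cdot)$ are represented in $\Hi_k$, so $\hat\K$ returns an element of $\Hi_k\times\{0\}\times\{0\}$. The argument of $\hat\Proj$ then has $u\in\Hi_k$ and $w_1\in\Hi_{k-1}$, and the result lies in $\Hi_k\times\Hi_k\times\Hi_{k+1}$. This proves the claim by induction.

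The first component $u_*$ of $x_*$ solves $|F|^2u_*=c(1+t_0\bar z)$, that is, $Fu_*=\psi:=1/(1-r\bar z)$. The first component $u_k$ of $x_k$ lies in $\Hi_{k-1}$, and thus
\[
 \langle Fu_k,z^{k+1}\psi\rangle=\langle u_k,cz^{k+1}(1+t_0\bar z)\rangle=0 .
\]
Consequently $\|F(u_*-u_k)\|\,\|\psi\|\ge\langle\psi,z^{k+1}\psi\rangle=r^{k+1}\|\psi\|^2$, which is the assertion.
\end{proof}

For given $\gamma,\Gamma,\chi$ and tolerances, the worst case rate of a span method is the supremum of $\limsup_k\|\Proj x_k-x_*\|_b^{1/k}$ over all admissible problems and inner solvers. We write the infimum of these rates over all span methods as $r(t_{\rm opt})$.

\begin{corollary}\label{cor:opt}
If $\Lambda_P=\Lambda_D=0$, then for all $\kappa\ge1$ and $\Lambda_S\in[0,1)$ the optimal rate is
\[
 r(t_{\rm opt})=\frac{\rho+\Lambda_S}{1+\rho\Lambda_S}.
\]
In general, as $\Lambda=\max\{\Lambda_P,\Lambda_D,\Lambda_S\}\to0$,
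\[
 t_{\rm opt}=\Lambda_S+\sigma(\Lambda_P+\Lambda_D)+O(\Lambda^2),
\]
uniformly for $\kappa\ge\kappa_0$ and $\sigma\le\sigma_0$, with any fixed $\kappa_0>1$ and $\sigma_0<\infty$. In both cases the upper bound is furnished by Algorithm~\ref{alg}.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main} with $t\downarrow\Lambda_S$ and Theorem~\ref{thm:lower} with $t_0=0$.

For the second, let $C>0$ and $0<C\Lambda\le1$, with $\Lambda$ small. The $O$-constants below depend only on $\kappa_0$ and $\sigma_0$. For $t=\Lambda_S+\sigma\Lambda_++C\Lambda^2$, \eqref{eq:eta} gives $\eta_i\le\sigma\Lambda_i(1+O(\Lambda))$. Hence $\delta\ge C\Lambda^2/2-O(\Lambda^2)$, which is positive for large $C$, and Theorem~\ref{thm:main} applies.

Conversely, take $t_0=\sigma\Lambda_+(1-C\Lambda)$ in Theorem~\ref{thm:lower}. The first condition in \eqref{eq:lowcond} holds for small $\Lambda$, because $r\ge\rho$. Since $\chi=\sigma\sqrt\Gamma\rho/(1+\rho)$, the second one reads
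\[
 t_0\le\sigma\Lambda_+\,\frac{\rho(1+r)}{r(1+\rho)}\,\frac{(1-t_0)(1-\Lambda_S)}{(1+\Lambda_S)\sqrt{1+\Lambda_+^2}} .
\]
As $r-\rho=O(\Lambda)$, the right hand side is $\sigma\Lambda_+(1-O(\Lambda))$. So the condition holds for large $C$, and $t_{\rm opt}\ge t_0+\Lambda_S-O(\Lambda^3)$.
\end{proof}

\begin{remark}
Any common tolerance $\Lambda<1$ can be handled by repetition. Applying a solver $j$ times, with residual correction in the case of $\hat\K$, gives the tolerance $\Lambda^j$. By Corollary~\ref{cor:explicit}, asymptotically $O\big(\sqrt\kappa\,\log\bar\sigma/(1-\Lambda)\big)$ calls per digit then suffice. Any sequence of $k$ calls fits into $k$ steps of a span method. Hence, for bounded $\sigma$ and $\kappa\ge\kappa_0$, Theorem~\ref{thm:lower} with $t_0=0$ shows that this order is optimal in both $\kappa$ and $\Lambda$.
\end{remark}

\section{Application to PDE constrained optimization}

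We apply Algorithm~\ref{alg} to \eqref{eq:oc}, with the spaces of Section~\ref{sec:oc} and $b(x,x)=\|y\|_G^2+\nu\|u\|_U^2$. Here $W+\tilde V=X$, and for $v=(Su,u)$ the set $(v+W)\cap\tilde V$ consists of the point $(\tilde Su,u)$.

\subsubsection*{Condition number estimates}

Suppose that, for some $\varepsilon>0$,
\begin{equation}\label{eq:eps}
 \|(S-\tilde S)u\|_G\le\varepsilon\|u\|_U\qquad\forall u\in U .
\end{equation}
For $\tilde b=b$, \cite[Proposition 5.2]{SSW} gives $\kappa\le(1+\varepsilon/\sqrt\nu+\varepsilon^2/\nu)^2$. We instead increase the Tychonov parameter in the surrogate problem:
\begin{equation}\label{eq:btilde}
 \tilde b(x,x)=\|y\|_G^2+\beta^2\|u\|_U^2,\qquad \beta:=\sqrt{\nu+\varepsilon^2}.
\end{equation}

\begin{proposition}\label{pro:cond}
With \eqref{eq:eps} and \eqref{eq:btilde}, Assumption~\ref{as:main} holds with $\gamma=1-\varepsilon/\beta$ and $\Gamma=1+\varepsilon/\beta$. Thus
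\begin{equation}\label{eq:ockappa}
 \sqrt\kappa=\frac{\varepsilon+\sqrt{\nu+\varepsilon^2}}{\sqrt\nu},\qquad
 \rho=\frac{\varepsilon}{\sqrt\nu+\sqrt{\nu+\varepsilon^2}} .
\end{equation}
\end{proposition}
\begin{proof}
Let $\|u\|_U=1$ and $a=\|\tilde Su\|_G$. We have to compare $\|Su\|_G^2+\nu$ with $a^2+\beta^2$, where $\|Su\|_G$ differs from $a$ by at most $\varepsilon$. Now
\[
 (a\pm\varepsilon)^2+\nu=a^2+\beta^2\pm2a\varepsilon,\qquad 2a\varepsilon\le\frac\varepsilon\beta(a^2+\beta^2).
\]
This gives the upper bound, and the lower bound if $a\ge\varepsilon$. If $a<\varepsilon$, the case $a=\varepsilon$ shows $\nu\ge\gamma(\varepsilon^2+\beta^2)\ge\gamma(a^2+\beta^2)$. Finally, \eqref{eq:ockappa} follows from $(\beta+\varepsilon)(\beta-\varepsilon)=\nu$.
\end{proof}

\subsubsection*{Choice of the inner tolerances}

Let $|\cdot|$ be the Hilbert norm on $Y$ in which the state solver reduces the error, scaled such that $\|y\|_G\le|y|$. Then \eqref{eq:normal} holds. For a symmetric elliptic $A$ one takes a multiple of the energy norm, and \eqref{eq:tolP} and \eqref{eq:tolD} bound the relative energy errors of the state and adjoint solves. We measure the surrogate error in the same norm:
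\begin{equation}\label{eq:eps2}
 |(S-\tilde S)u|\le\varepsilon\|u\|_U\qquad\forall u\in U .
\end{equation}
This implies \eqref{eq:eps}, and it is also the route by which \eqref{eq:eps} is verified in \cite{SSW}.

\begin{corollary}\label{cor:oc}
Let \eqref{eq:btilde} and \eqref{eq:eps2} hold, and let all inner tolerances be at most $\Lambda\in(0,10^{-2}]$. Then, for all $\nu,\varepsilon>0$, Theorem~\ref{thm:main} applies with $t=6\Lambda$ and $\delta\ge\Lambda/3$. The rate $r$ is given by
\[
 \frac{1+r}{1-r}=\frac{1+6\Lambda}{1-6\Lambda}\cdot\frac{\varepsilon+\sqrt{\nu+\varepsilon^2}}{\sqrt\nu}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:eps2}, \eqref{eq:chi} holds with $\chi=\varepsilon/\beta=(\Gamma-\gamma)/2$. Hence $\sigma=\sqrt\Gamma+\sqrt\gamma\le2$, and Corollary~\ref{cor:explicit} applies with $\bar\sigma=2$.
\end{proof}

The tolerance $\Lambda=10^{-2}$, which worked well in the experiments of \cite{SSW}, thus enlarges $\sqrt\kappa$ by a factor below $1.13$, however small $\nu$ is. For $\varepsilon\ge\sqrt\nu$, the asymptotic number of steps per digit is $O(\varepsilon/\sqrt\nu)$. The bounds of \cite{SSW} give $O(\varepsilon^4/\nu^2)$ with exact solvers, and cg acceleration alone would turn this into $O(\varepsilon^2/\nu)$.

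\subsubsection*{Optimality of the surrogate problem}

Theorem~\ref{thm:lower} concerns a given surrogate problem. We finally show that, under \eqref{eq:eps2}, no other use of $\tilde A$ guarantees a better rate per state solve than the value $\rho$ in \eqref{eq:ockappa}.

\begin{proposition}
For all $\nu,\varepsilon>0$ there is a problem \eqref{eq:oc} with $x_*\ne0$ that satisfies \eqref{eq:eps2} and has the following property. Let a control $u$ be computed from the data by linear combinations and by
\begin{itemize}
\item at most $k$ applications of $A$ or $A^{-1}$ in total,
\item any number of applications of $A^*$ and $A^{-*}$,
\item any number of applications of operators formed from $\tilde A$, $B$, and the scalar products by linear combinations, products, adjoints and inverses.
\end{itemize}
Then $\|(Su,u)-x_*\|_b\ge\rho^{k+1}\|x_*\|_b$, with $\rho$ from \eqref{eq:ockappa}.
\end{proposition}
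\begin{proof}
With $\Hi$ as in the proof of Theorem~\ref{thm:lower}, let $U=\Hi$, let $Y=\Hi^2$ with its standard norm $|\cdot|$, and let $\|y\|_G=\|y_2\|$. Define
\[
 Ay=\big(y_1,\,y_2-(\beta-\varepsilon z)y_1\big),\qquad \tilde Ay=(y_1,\,y_2-\beta y_1),\qquad Bu=(u,0).
\]
Then $(S-\tilde S)u=(0,-\varepsilon zu)$, so \eqref{eq:eps2} holds. Since $2\rho/(1+\rho^2)=\varepsilon/\beta$, the reduced Hessian is multiplication by
\[
 \nu+|\beta-\varepsilon z|^2=|F|^2,\qquad F=c(1-\rho z),\quad c=\sqrt{\beta\varepsilon/\rho}.
\]
For the data $y_d=0$ and $u_d=c/\nu$, the optimal control satisfies $Fu_*=\psi:=1/(1-\rho\bar z)$.

Componentwise, $A$ and $A^{-1}$ map $\Hi_j$ into $\Hi_{j+1}$, and all other admitted operations preserve $\Hi_j$. Thus $u\in\Hi_k$ and $\langle Fu,z^{k+1}\psi\rangle=\langle u,cz^{k+1}\rangle=0$. As before, we conclude $\|F(u-u_*)\|\ge\rho^{k+1}\|\psi\|$.
\end{proof}

\section{Conclusion and Outlook}

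With suitable initial guesses, PDP can be accelerated while both projections and the surrogate problem are solved to fixed relative tolerances by arbitrary inner solvers. Inexactness then multiplies $\sqrt\kappa$ by a factor $(1+t)/(1-t)$, and no span method can avoid such a factor. For exact projections its optimal value is determined completely. For inexact projections it is determined only up to terms of second order in the tolerances, and its exact value remains open.

The results of this paper are theoretical, and the method has not been tested numerically. For practical use it would be desirable to estimate $\gamma$ and $\Gamma$ during the iteration. An extension to non-quadratic objectives would require a replacement for the spectral argument behind Lemma~\ref{lem:mult}.

\end{document}
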